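# On the size of Farkas-type results for fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fractional program with a positive concave denominator $g$, the known Farkas-type characterization of a negative lower bound uses one dual system for each affine majorant of $g$. Suppose that $N_g(\varepsilon)$ majorants are needed to approximate $g$ with relative error $\varepsilon$. On a polytope with $m$ inequalities they give a linear system of size $(m+1)N_g(\varepsilon)$ and accuracy $\varepsilon$. We show that this product is nearly optimal among all semidefinite systems, in the worst case over feasible polytopes that may involve additional variables. For every continuous positive concave $g$ on a convex body in $\mathbb R^d$ and every $m\ge N_g(\varepsilon)$, it is optimal up to a factor $O(d^4\log^{14}m)$ in size and an absolute constant factor in accuracy. If $g$ is smooth on a polytope and its Hessian has maximal rank $k\ge1$, the size $m\varepsilon^{-k/2}$ is optimal up to an arbitrarily small loss in the exponent, already when $m$ is polylogarithmic in $1/\varepsilon$. The bounds are unconditional and hold for affine numerators.

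**Key Words.** Farkas-type results, fractional programming, DC functions, extended formulations, positive semidefinite rank

## 1 Introduction

A Farkas-type result replaces an implication over a feasible set by the solvability of a dual system. Boţ, Hodrea and Wanka [1] obtained such results for the implication
$$v\text{ feasible}\ \Rightarrow\ \frac{f(v)}{g(v)}\ge\lambda ,$$
where $f$ is convex and $g$ is concave and positive. For $\lambda\ge0$ they need a single system. For $\lambda<0$ they need a system $(II_{y^*})$, with its own multipliers, for each $y^*\in\operatorname{dom}((-g)^*)$. They also observe that the two results merge when $g=1$.

We ask how far the family for $\lambda<0$ can be compressed for a given denominator. We allow it to be replaced by any system of linear equations and linear matrix inequalities in the numerator and in auxiliary unknowns, and we allow a relative error $\varepsilon$ in $\lambda$. The new system has to work only for affine numerators and for one feasible polytope. This polytope may involve variables on which $g$ does not depend. Let $R_g(m,\varepsilon)$ be the matrix order needed for the worst polytope with $m$ inequalities.

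For every continuous positive concave $g$ on a convex body in $\mathbb R^d$, every $m\ge2$ and every $\varepsilon>0$, we prove that
$$c\,\frac{m\,\min\{m,N_g(6000\varepsilon)\}}{d^4\log^{14}m}\ \le\ R_g(m,\varepsilon)\ \le\ (m+1)N_g(\varepsilon),\tag{1}$$
where $c>0$ is an absolute constant. The upper bound comes from keeping $N_g(\varepsilon)$ of the systems of [1]. The lower bound says that, whatever the denominator, there are polytopes on which these systems can hardly share their multipliers.

For smooth denominators much smaller polytopes suffice. Let $g$ be $C^\infty$ near its domain, a polytope, and let its Hessian have maximal rank $k\ge1$ there. For $\delta\in(0,1)$, small $\varepsilon$ and $m\ge\log^{C}(1/\varepsilon)$, where $C=C(g,\delta)$, we obtain
$$\big(m\varepsilon^{-k/2}\big)^{1-\delta}\le R_g(m,\varepsilon)\le C\,m\varepsilon^{-k/2}.\tag{2}$$

The proofs use the concavity of $g$ to penalize mixtures of about $N_g(\varepsilon)$ chosen points. We pair each of these points with one of about $m$ further indices and encode the pair by a Reed–Solomon word. The resulting slack matrix has positive semidefinite rank close to its number of rows.

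Later work on these Farkas-type results, such as [16], concerns regularity conditions rather than size. Replacing a concave term by finitely many affine ones is classical. In particular, Vavasis [17] uses $O(\varepsilon^{-k/2})$ convex subproblems for quadratic programs with $k$ negative eigenvalues. Lower bounds such as those of Magnanti and Stratila [11] count affine pieces, so they do not apply to other formulations.

For arbitrary semidefinite formulations we build on the method of Lee, Raghavendra and Steurer [10]. Exponential bounds for combinatorial problems were recently proved by Kothari and Lin [8] and by Pelleriti and Pokutta [14], who also use Reed–Solomon codes. These estimates lose a constant factor in the exponent. We cannot afford such a loss, because a bound of $(mN)^{1/2}$ with $N\le m$ does not exceed the size of the input. A bound with exponent $1-o(1)$ for certain low-dimensional polytopes is due to Kwan, Sauermann and Zhao [9], but it concerns exact linear formulations. We know of no earlier lower bound of the form (1) or (2), even for linear systems.

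Section 2 fixes the framework and gives the upper bound in (1). Section 3 contains the rank estimate and the encoding. Sections 4 and 5 treat arbitrary and smooth denominators, respectively. Section 6 compares the two signs of $\lambda$ for a quadratic denominator.

## 2 Notations and preliminaries

Logarithms are natural unless indicated otherwise, $\mathbb E$ denotes the uniform average over a finite set unless a distribution is specified, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Until Section 5, the letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 2.1** A set $\mathcal S$ has a *description of order* $r\ge1$ if
$$\mathcal S=\{f:\ \exists w\text{ such that }E(f,w)=0,\ A(f,w)\succeq0\},$$
where $E$ and $A$ are affine and $A$ takes values in the real symmetric $r\times r$ matrices.

A system of $r$ linear inequalities is the diagonal case. Equations and auxiliary unknowns are not counted.

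For a non-negative matrix $M$, we denote by $\operatorname{rk}_{\rm psd}M$ the least $r$ such that $M(i,y)=\operatorname{Tr}(A_iB_y)$ for positive semidefinite $r\times r$ matrices $A_i,B_y$. We use three known results. The first is a consequence of semidefinite duality.

**Theorem 2.1** (cf. [3], [6]) Let $\mathcal S\ne\emptyset$ have a description of order $r$. Then the set of affine functions that are non-negative on $\mathcal S$ has a description of order at most $r+1$. For finitely many such functions $\varphi_i$ and points $f_y\in\mathcal S$, the matrix $(\varphi_i(f_y))$ has $\operatorname{rk}_{\rm psd}\le r+1$.

The second follows from the relative Vapnik–Chervonenkis inequalities.

**Theorem 2.2** (cf. [2, Theorem 5.1]) Let $\mu$ be a finitely supported probability measure on $\mathbb R^{d+1}$ and let $P\ge2$. There are $P$ points of its support, with repetitions allowed, such that for every closed half-space $H$ the number $n_H$ of these points in $H$ satisfies
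$$\tfrac12P\mu(H)-Cd\log P\le n_H\le2P\mu(H)+Cd\log P.$$

For $p:\{-1,1\}^n\to\mathbb R$, let $\overline p$ be the univariate polynomial of degree at most $n$ whose value at $j\in\{0,\dots,n\}$ is the mean of $p$ over the points with $j$ entries equal to $1$.

**Theorem 2.3** (Grigoriev [7]) Let $n=2t-1\ge3$. If $p$ has degree at most $t-1$, then $\overline{p^2}(n/2)\ge0$.

As in [10], we write $\overline p(n/2)=\mathbb E_z D(z)p(z)$. By Lagrange interpolation, at a point with $j$ entries equal to $1$ we have
$$D(z)=2^n\binom nj^{-1}\prod_{0\le i\le n,\ i\ne j}\frac{n/2-i}{j-i},\qquad |D(z)|=\frac{n!!}{(n-1)!!\,|n-2j|}.$$
Consequently
$$|D|\le n,\qquad \mathbb E D=1,\qquad \mathbb E\,D(z)\Big(\sum_l z_l\Big)^2=0,\qquad \mathbb E\,Dp^2\ge0\ \text{ if }\deg p<t.\tag{3}$$

### General framework

Throughout, $X\subseteq\mathbb R^d$ is compact and convex with nonempty interior, and $g:X\to(0,\infty)$ is continuous and concave. We put $g=-\infty$ outside $X$. A *majorant* is an affine function $a$ with $a\ge g$ on $X$. The function $g$ is the pointwise infimum of its majorants. For $\varepsilon>0$, let $N_g(\varepsilon)$ be the least number of majorants $a_i$ such that
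$$\min_i a_i\le(1+\varepsilon)g\quad\text{on }X.$$
This number is finite by compactness.

A *feasible polytope with $m$ inequalities* is a nonempty bounded set
$$F=\{v=(x,u)\in\mathcal L:\ h(v)\leqq0\}\subseteq X\times\mathbb R^p,$$
where $p$ is arbitrary, $\mathcal L$ is an affine subspace and $h$ is affine with $m$ components. Put
$$V_\lambda=\{f\text{ affine}:\ f(v)/g(x)\ge\lambda\text{ for all }v=(x,u)\in F\}.$$
The hypotheses of [1, Theorem 4.6] hold for these data. Since $V_\lambda=|\lambda|V_{-1}$ for $\lambda<0$, it is enough to study $\lambda=-1$.

**Definition 2.2** Let $\varepsilon\ge0$. An *$\varepsilon$-Farkas system* for $F$ is a description of a set $\mathcal S$ with
$$V_{-1}\subseteq\mathcal S\subseteq V_{-1-\varepsilon}.$$
We denote by $R_g(m,\varepsilon)$ the least $r\ge1$ such that every feasible polytope with at most $m$ inequalities has an $\varepsilon$-Farkas system of order at most $r$.

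**Proposition 2.4** For $\varepsilon>0$ one has $R_g(m,\varepsilon)\le(m+1)N_g(\varepsilon)$.

**Proof.** Take majorants $a_i$ as in the definition of $N_g(\varepsilon)$, and let $\mathcal S$ consist of the $f$ with $f+a_i\ge0$ on $F$ for all $i$. Then $V_{-1}\subseteq\mathcal S\subseteq V_{-1-\varepsilon}$. By the linear Farkas lemma, $f+a_i\ge0$ on $F$ if and only if there is $q\geqq0$ such that $f+a_i+q^Th$ is a non-negative constant on $\mathcal L$. This condition has $m+1$ inequalities. $\square$

Each $a_i$ may be lowered until it has the form $(-g)^*(y^*)-y^{*T}x$. The condition in the proof is then exactly the system $(II_{y^*})$ of [1, Corollary 4.7].

Both lower bounds use the following reduction.

**Lemma 2.5** Let $v_i=(x_i,u_i)\in F$ and $f_y\in V_{-1}$ be finite families such that
$$f_y(v_i)+g(x_i)=\alpha_iM(i,y)-\beta_i,\qquad\alpha_i>0,\quad\beta_i\ge\varepsilon g(x_i).$$
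Then every $\varepsilon$-Farkas system for $F$ has order at least $\frac12\operatorname{rk}_{\rm psd}M$.

**Proof.** The affine function $\varphi_i(f)=(f(v_i)+g(x_i)+\beta_i)/\alpha_i$ is non-negative on $V_{-1-\varepsilon}$, and $\varphi_i(f_y)=M(i,y)$. Apply Theorem 2.1 and use $r+1\le2r$. $\square$

## 3 Two auxiliary results

The first lemma follows the scheme of [10]: test a factorization against $D$, replace one factor by the square of a polynomial, and discard the terms of high degree. To lose nothing in the exponent, we use sets with small intersections and a determinant rescaling of John type (for rescalings of factorizations, cf. [4]).

**Lemma 3.1** Let $t\ge2$ and $n=2t-1$. Let $\Gamma_1,\dots,\Gamma_K$ be $n$-element subsets of a finite set $\Omega$, any two of which share fewer than $t$ elements. Then the matrix
$$M(i,y)=\Big(\sum_{\omega\in\Gamma_i}y_\omega\Big)^2-\frac12,\qquad y\in\{-1,1\}^\Omega,\tag{4}$$
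satisfies
$$\operatorname{rk}_{\rm psd}M\ge\frac{K}{(Cn^3\log(nK))^t}.$$

**Proof.** Since $n$ is odd, the entries of $M$ lie in $[1/2,n^2]$. Take a factorization $M(i,y)=\operatorname{Tr}(A_iB_y)$ of minimal order $r$. Then $r\le K$, and $\sum_iA_i$ is positive definite by minimality.

*Rescaling.* Let $A_*$ maximize the determinant over the convex hull of the $A_i$. Differentiation in the direction $A_i-A_*$ gives $\operatorname{Tr}(A_*^{-1}A_i)\le r$. Applying a congruence to the $A_i$ and the inverse congruence to the $B_y$, we may assume that $\frac12(A_*+\mathbb E_iA_i)=I$. Then $A_*\preceq2I$, and $I$ is a convex combination of the $A_i$. Hence
$$\mathbb E_iA_i\preceq2I,\qquad\operatorname{Tr}A_i\le2r,\qquad\tfrac12\le\operatorname{Tr}B_y\le n^2.\tag{5}$$

*A polynomial factor.* Put
$$D_i(y)=D(y|_{\Gamma_i}),\qquad W(y)=\mathbb E_iD_i(y)A_i,\qquad H(y)=I-\frac{W(y)}{2n}.$$
By (3) and (5), we have $H(y)\succeq0$ and $\mathbb E_y\operatorname{Tr}(W(y)B_y)=-1/2$. Define
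$$\tau=\mathbb E_y\operatorname{Tr}B_y,\qquad\alpha=\frac1{8n^3},\qquad l=\lceil8n^3\log(2n^2K)\rceil,\qquad\mu_j=\mathbb E_y\operatorname{Tr}H^j.$$
Then $\tau^{-1}\mathbb E_y\operatorname{Tr}(HB_y)=1+1/(4n\tau)\ge1+2\alpha$. Jensen's inequality for the eigenvalues of $H$, weighted by $B_y/\tau$, gives
$$(1+2\alpha)^{2l}\le\tau^{-1}\mathbb E_y\operatorname{Tr}(H^{2l}B_y)\le2n^2\mu_{2l}.$$
Jensen's inequality with uniform weights now yields
$$\frac{\mu_{2l+1}}{\mu_{2l}}\ge\Big(\frac{\mu_{2l}}r\Big)^{1/(2l)}\ge(1+2\alpha)(2n^2K)^{-1/(2l)}\ge(1+2\alpha)\Big(1-\frac\alpha2\Big)\ge1+\alpha.$$
The matrix polynomial $U=H^l/\sqrt{\mu_{2l}}$ has degree at most $nl$ and satisfies $\mathbb E_y\|U\|^2=1$. Moreover,
$$\mathbb E_{i,y}D_i\|A_i^{1/2}U\|^2=\mathbb E_y\operatorname{Tr}(WU^2)=2n\Big(1-\frac{\mu_{2l+1}}{\mu_{2l}}\Big)\le-\frac1{4n^2}.\tag{6}$$

*The terms of high degree.* Write $U=\sum_S\widehat U_S\prod_{\omega\in S}y_\omega$, and let $U_i$ be the sum of the terms with $|S\cap\Gamma_i|\ge t$. A $t$-element set lies in at most one $\Gamma_i$. Hence each $S$ occurs in at most $\binom{nl}t\le(6l)^t$ of the $U_i$. By Parseval's identity and (5),
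$$\beta^2:=\mathbb E_{i,y}\|A_i^{1/2}U_i\|^2\le\frac{2r(6l)^t}K,\qquad\mathbb E_{i,y}\|A_i^{1/2}U\|^2\le2.$$
When the variables outside $\Gamma_i$ are fixed, the entries of $A_i^{1/2}(U-U_i)$ have degree less than $t$. Thus $\mathbb E_yD_i\|A_i^{1/2}(U-U_i)\|^2\ge0$ by (3). We expand this square, average over $i$, and use (6) and the Cauchy–Schwarz inequality to get
$$\frac1{4n^2}\le n(2\sqrt2\,\beta+\beta^2).$$
It follows that $\beta\ge1/(16n^3)$, and therefore $r\ge K/(512n^6(6l)^t)$. Since $512n^6\le C^t$, the lemma is proved. $\square$

The next lemma realizes (4) in a small cone. The rows are indexed by pairs $(\zeta,e)$, where $\zeta$ is a string of digits. The estimate (7) below charges for mixing different strings $\zeta$, but not for mixing different indices $e$. This is the source of the factor $m$ in our bounds.

**Lemma 3.2** Let $t\ge2$, $n=2t-1$ and $J\ge1$. Let $Q,m_0,s$ be powers of two with $s\ge n$ and $Q^Jm_0\le s^t$, and put $G=\{0,\dots,Q-1\}$. There are sets $\Gamma_{(\zeta,e)}$ as in Lemma 3.1, indexed by $\zeta\in G^J$ and $1\le e\le m_0$, and a polyhedral cone $Z$ given by equations and at most $m_0+n^2JQs^2$ inequalities, with linear functions $\mu$, $z_j(\gamma)$ and $\Phi_y$ on $Z$, such that:

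(i) $\mu>0$ on $Z\setminus\{0\}$, and for $1\le j\le J$ the numbers $z_j(\gamma)$, $\gamma\in G$, are non-negative and sum to $\mu$;

(ii) for each $(\zeta,e)$ there is a point $w(\zeta,e)\in Z$ at which $\mu=1$, $z_j(\zeta_j)=1$ for all $j$, and $\Phi_y=M((\zeta,e),y)$ for all $y$;

(iii) for every $\zeta\in G^J$ and every $y$ one has on $Z$
$$\Phi_y\ge\frac\mu2-2n^2\sum_{j=1}^J\big(\mu-z_j(\zeta_j)\big).\tag{7}$$

**Proof.** Identify the digits and the index $e$ with binary vectors. Map the pairs $(\zeta,e)$ injectively and $\mathbb F_2$-linearly to polynomials of degree less than $t$ over $\mathbb F_s$, and evaluate these at $n$ distinct points. This gives words
$$c_0(e)+c_1(\zeta_1)+\dots+c_J(\zeta_J)\in\mathbb F_s^n,$$
any two of which agree in fewer than $t$ positions. Let $\Gamma_{(\zeta,e)}$ be the graph of this word in $\Omega=\{1,\dots,n\}\times\mathbb F_s$.

The cone has non-negative variables $\nu_e$, with $\mu=\sum_e\nu_e$. For each pair $\pi=(l,l')$ with $1\le l<l'\le n$ and each $j$, it also has a non-negative array $w_{\pi,j}(b,\gamma)$, where $b\in\mathbb F_s^2$ and $\gamma\in G$. We regard these arrays as measures. Let $p_{\pi,0}$ be the image of $\nu$ under $e\mapsto c_0(e)|_\pi$, and let $p_{\pi,j}$ be the image of $w_{\pi,j}$ under $(b,\gamma)\mapsto b+c_j(\gamma)|_\pi$.

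The equations of $Z$ require that the first marginal of $w_{\pi,j}$ is $p_{\pi,j-1}$, and that its second marginal does not depend on $\pi$. We call this second marginal $z_j$ and define
$$\Phi_y=\Big(n-\frac12\Big)\mu+2\sum_{\pi=(l,l')}\ \sum_{b\in\mathbb F_s^2}p_{\pi,J}(b)\,y_{(l,b_1)}y_{(l',b_2)}.$$
Every array has total mass $\mu$, which gives (i). Point masses give (ii).

For (iii), note that $p_{\pi,j}$ differs in $\ell_1$-norm by at most $2(\mu-z_j(\zeta_j))$ from the translate of $p_{\pi,j-1}$ by $c_j(\zeta_j)|_\pi$. Replace each $p_{\pi,J}$ by the translate of $p_{\pi,0}$ by $\sum_jc_j(\zeta_j)|_\pi$. This changes $\Phi_y$ by at most $4\binom n2\sum_j(\mu-z_j(\zeta_j))$, and the new value is $\sum_e\nu_eM((\zeta,e),y)\ge\mu/2$. $\square$

## 4 The case of an arbitrary denominator

The *$\eta$-cap* of a majorant $a$ is the set $\{x\in X:a(x)\le(1+\eta)g(x)\}$. Thus $N_g(\eta)$ is the least number of $\eta$-caps that cover $X$. We first find many points of which every cap contains only a few. The argument combines linear duality with sampling, as is usual for geometric covering problems (cf. [5]).

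**Lemma 4.1** Let $\eta>0$ and $1\le P\le N_g(2\eta)$. There are $x_1,\dots,x_P\in X$, not necessarily distinct, such that every $\eta$-cap contains $x_i$ for at most $C_1d\log(2P)$ indices $i$. Here $C_1\ge2$ is an absolute constant.

**Proof.** We may assume that $P\ge3$ and that $0$ is an interior point of $X$. Put $P'=P-1$.

We claim that some finite set $S\subseteq X$ cannot be covered by $P'$ $\eta$-caps. Suppose otherwise, and take $\theta\in(0,1)$. The majorants whose $\eta$-caps meet $\theta X$ form a compact set, since they are non-negative on $X$ and bounded at a point at a fixed distance from its boundary. By the finite intersection property, $\theta X$ is covered by the $\eta$-caps of $P'$ majorants $a_i$. Since $g(\theta x)\ge\theta g(x)$, the functions $a_i(\theta x)/\theta$ are majorants too. Their minimum is at most $(1+\eta)g(\theta x)/\theta$. For $\theta$ close to $1$ this is at most $(1+2\eta)g(x)$ on $X$, which contradicts $P'<N_g(2\eta)$.

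Let $\Lambda_0=Cd\log P'$ be the error term in Theorem 2.2. The caps have finitely many traces on $S$, so the minimax theorem leaves two possibilities.

In the first, some finitely supported distribution of majorants covers each $x\in S$ with probability greater than $2\Lambda_0/P'$. The condition $a(x)\le(1+\eta)g(x)$ defines a half-space in the coefficients of $a$. Theorem 2.2 then gives $P'$ caps covering $S$, which is impossible.

Hence the second possibility holds: some distribution on $S$ gives every cap mass at most $2\Lambda_0/P'$. Under the map $x\mapsto(x,g(x))$, caps are preimages of half-spaces. Theorem 2.2 gives $P'$ points with at most $5\Lambda_0$ in any cap, and we add one arbitrary point. $\square$

**Theorem 4.2** For every $g$ as in the general framework, every $m\ge2$ and every $\varepsilon>0$,
$$R_g(m,\varepsilon)\ge c\,\frac{m\,\min\{m,N_g(6000\varepsilon)\}}{d^4\log^{14}m}.$$

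**Proof.** Put $\eta=3000\varepsilon$, $N=\min\{m,N_g(2\eta)\}$ and $\Lambda=C_1d\log(2m)$. Let $T$ be the least power of two with $T\ge3000\Lambda\log_2m$. Then $T\le Cd\log^2m$.

If $m<365\cdot16^3T^2$, the asserted bound is at most $1$ for a small enough $c$. Otherwise, let $s\ge16$ be the largest power of two with $365T^2s^3\le m$, and put $m_0=s^3$ and $P=\min\{m_0,N\}$. Then
$$m_0\ge cm/T^2,\qquad P\ge cN/T^2.\tag{8}$$
Take $x_1,\dots,x_P$ from Lemma 4.1. Take $Z$ from Lemma 3.2 with $t=6$, $n=11$, $J=3$ and $Q=s$, so that $Z$ has at most $364s^3$ inequalities. Choose distinct labels $\zeta^1,\dots,\zeta^P\in G^3$.

*The polytope.* Points in a common cap can be mixed at little cost, so we separate them by colourings. Let $\chi_i$ be the polynomial over $\mathbb F_T$ whose coefficients are the binary digits of $i-1$. For $\kappa\in\mathbb F_T$, we regard $\chi_i(\kappa)$ as the colour of $i$. Two different indices have the same colour for at most $\log_2m$ values of $\kappa$.

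The variables of $F$ are $x$, a probability vector $(\omega_1,\dots,\omega_P)$, and points $w_{\kappa,b}\in Z$ for $\kappa,b\in\mathbb F_T$. Write $\rho_i=\omega_ig(x_i)$, which is linear in $\omega$. We impose the equations
$$x=\sum_i\omega_ix_i,\qquad z_j(\gamma)(w_{\kappa,b})=\sum_{i:\ \chi_i(\kappa)=b,\ \zeta^i_j=\gamma}\rho_i$$
for all $j,\gamma,\kappa,b$. This defines a feasible polytope with at most $P+364T^2s^3\le m$ inequalities. Consider the linear functions
$$\sigma=\sum_i\rho_i,\qquad\Psi_y=\frac1T\sum_{\kappa,b}\Phi_y(w_{\kappa,b}),\qquad f_y=-\sigma+\frac\eta{726}\Big(\Psi_y-\frac\sigma4\Big).$$

*The numerators $f_y$ belong to $V_{-1}$.* Fix a point of $F$ and a majorant $a$. Let $I$ be the set of indices $i$ for which $x_i$ lies in the $\eta$-cap of $a$. Then $|I|\le\Lambda$, and
$$a(x)-\sigma=\sum_i\omega_i\big(a(x_i)-g(x_i)\big)\ge\eta\sum_{i\notin I}\rho_i.\tag{9}$$
Call $i$ *isolated* for $\kappa$ if $i\in I$ and no other member of $I$ has its colour. Each colour class contains at most one isolated index. Apply (7) to $w_{\kappa,b}$ with the label of that index, or with any label if there is none. Since $2n^2J=726$, we get
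$$\sum_b\Phi_y(w_{\kappa,b})\ge\frac\sigma2-726\sum_{i\text{ not isolated for }\kappa}\rho_i.$$
A member of $I$ fails to be isolated for a fraction at most $\Lambda\log_2m/T\le1/3000$ of the values $\kappa$. Averaging over $\kappa$ and using (9), we obtain
$$\Psi_y\ge\frac\sigma4-\frac{726}\eta\big(a(x)-\sigma\big).$$
This says that $f_y+a(x)\ge0$. Taking the infimum over $a$ gives $f_y+g(x)\ge0$.

*The slack matrix.* For $i\le P$ and $e\le m_0$, let $v_{i,e}\in F$ be the point with $\omega_i=1$ and
$$w_{\kappa,b}=\begin{cases}g(x_i)\,w(\zeta^i,e),&b=\chi_i(\kappa),\\0,&\text{otherwise.}\end{cases}$$
Then
$$f_y(v_{i,e})+g(x_i)=\frac{\eta g(x_i)}{726}M\big((\zeta^i,e),y\big)-\frac{\eta g(x_i)}{2904}.$$
As $\eta/2904\ge\varepsilon$, Lemma 2.5 applies. Lemma 3.1 with $K=Pm_0\le m^2$, together with (8), gives
$$R_g(m,\varepsilon)\ge\frac{cPm_0}{\log^6m}\ge\frac{cmN}{T^4\log^6m}\ge\frac{cmN}{d^4\log^{14}m}.\qquad\square$$

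Theorem 4.2 and Proposition 2.4 prove (1). They also determine the denominators for which an exact result for $\lambda<0$ can have size linear in $m$, as it does for $g=1$ in [1, Section 5].

**Corollary 4.3** If $g$ is the minimum of finitely many affine functions on $X$, then $R_g(m,0)=O(m)$. Otherwise
$$R_g(m,0)\ge\frac{cm^2}{d^4\log^{14}m}\qquad\text{for all }m\ge2.$$

**Proof.** The first assertion follows as in Proposition 2.4.

Suppose that $N_g(\varepsilon)$ stays bounded as $\varepsilon\to0$. Along a subsequence, each of the approximating majorants either converges or tends to infinity in norm. In the latter case, being non-negative on $X$, it tends to $+\infty$ at every interior point. Hence $g$ is the minimum of the finitely many limits on the interior of $X$, and by continuity on all of $X$.

For every other $g$ we can therefore choose $\varepsilon>0$ with $N_g(6000\varepsilon)\ge m$. Since $R_g(m,0)\ge R_g(m,\varepsilon)$, Theorem 4.2 gives the second assertion. $\square$

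## 5 The case of a smooth denominator

The polytope of Section 4 has one variable for each point $x_i$, which explains the minimum in (1). For a smooth denominator the points can be generated from their digits instead. From now on, constants may depend on $g$ and $\delta$.

We begin with the upper bound. Its proof uses a familiar argument about contact sets of solutions of the homogeneous Monge–Ampère equation.

**Proposition 5.1** Let $X$ be a polytope and let $g|_X$ extend to a $C^\infty$ function near $X$. If the Hessian of $g$ has rank at most $k$ on $X$, where $1\le k\le d$, then $N_g(\varepsilon)=O(\varepsilon^{-k/2})$ as $\varepsilon\to0$.

**Proof.** Let $a_\xi$ denote the tangent majorant at $\xi\in X$. Take an interior point $x$ and put $\varphi=a_x-g\ge0$. Let $x'$ be a point of largest norm in the compact convex set $\{\varphi=0\}$. The gradient of $\varphi$ vanishes at the points of $[x,x']$ that are interior to $X$. By continuity it vanishes at $x'$, so $a_{x'}=a_x$.

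Let $E$ be the face of $X$ that contains $x'$ in its relative interior. We show that $\dim E\le k$, and may assume that $\dim E>0$. Take a small closed ball in $E$ with centre $x'$ and radius $\rho$, and put
$$\psi(\xi)=x'^T(\xi-x')+\tfrac14\|\xi-x'\|^2.$$
At zeros of $\varphi$ on the boundary of the ball we have $\|\xi\|\le\|x'\|$, and hence $\psi\le-\rho^2/4$. So for large $A$ the function $A\varphi-\psi$ is positive on this boundary. It vanishes at $x'$ and therefore has a minimum inside the ball. At that minimum the Hessian of $\varphi$ along $E$ is positive definite, which gives $\dim E\le k$.

Triangulate the $k$-dimensional faces of $X$ into $O(\varepsilon^{-k/2})$ simplices of diameter at most $c\sqrt\varepsilon$. Write $x'=\sum_i\omega_i\xi_i$ as a convex combination of the vertices of one simplex. The map $\xi\mapsto a_\xi(x)$ has second derivatives bounded uniformly in $x$. For small $c$ it follows that
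$$\min_ia_{\xi_i}(x)\le\sum_i\omega_ia_{\xi_i}(x)\le a_{x'}(x)+\varepsilon\min_Xg\le(1+\varepsilon)g(x).$$
Thus the tangents at all vertices of the triangulation approximate $g$ on the interior of $X$, and by continuity on $X$. $\square$

The lower bound needs smoothness only near one point. Forcing many digits to be integral through a single concave term goes back to the NP-hardness proofs of Pardalos and Vavasis [13] and Matsui [12]. We combine this idea with the local distributions of Sherali and Adams [15].

**Theorem 5.2** Suppose that $g$ is $C^\infty$ near an interior point of $X$ at which its Hessian has rank $k\ge1$. For every $\delta\in(0,1)$ there are $C,\varepsilon_0>0$ such that
$$R_g(m,\varepsilon)\ge\big(m\varepsilon^{-k/2}\big)^{1-\delta}$$
whenever $0<\varepsilon<\varepsilon_0$ and $m\ge\log^C(1/\varepsilon)$.

**Proof.** All estimates below hold for small $\varepsilon$, uniformly in $m$.

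*The parameters.* Fix an integer $\Delta\ge4$ and a power of two $Q$ such that, with $B=8Q+1$,
$$\Big(1-\frac3\Delta\Big)\frac{\log Q}{\log B}>1-\frac\delta4.$$
Put $L=\log(1/\varepsilon)$ and $\eta=\varepsilon^{1/\Delta}$. Let $J_0$ be the largest integer with $\eta^2B^{-2J_0}\ge\varepsilon^{1-1/\Delta}$, and let $J=kJ_0$. Then $J=O(L)$ and
$$\varepsilon^{-(k/2)(1-\delta/4)}\le Q^J\le\varepsilon^{-k/2}.\tag{10}$$
Let $m_0$ be the largest power of two not exceeding $m/2$, and put
$$K=Q^Jm_0,\qquad A=\frac{160}\delta,\qquad t=\Big\lceil\frac L{A\log L}\Big\rceil,\qquad n=2t-1.$$
Then $t\ge4$ and $n\le L$. Let $s$ be the least power of two with $s\ge\max\{n,K^{1/t}\}$, so that $s\le2m^{1/4}L^{Ak/2}$. Take $Z$ from Lemma 3.2 with these parameters.

Choose an affine map $\theta\mapsto x(\theta)$ from $\mathbb R^k$, sending $0$ to the given point, such that $\varphi(\theta)=-g(x(\theta))$ has Hessian $2I$ at $0$. Let $\psi$ be the Taylor polynomial of $\varphi$ of degree $\Delta$ at $0$. On $[0,\eta]^k$ we have $x(\theta)\in X$ and
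$$|\varphi-\psi|\le C\eta^{\Delta+1}\le\varepsilon.\tag{11}$$
Index the $J$ digits by pairs $(i,j)$ with $i\le k$ and $j\le J_0$, and put
$$\theta_i(\zeta)=\eta\sum_{j=1}^{J_0}B^{-j}\zeta_{ij}\in[0,\eta].$$

*The polytope.* For each set of at most $\Delta$ digit positions, take as variables a probability distribution on the values of those digits. Require these distributions to be consistent under taking marginals. They define a linear functional $\widetilde{\mathbb E}$ on the polynomials of degree at most $\Delta$ in the digits, and its values are linear in the variables.

Add a variable $w\in Z$ with $\mu(w)=1$ whose marginals $z_{ij}$ are the one-digit distributions. Finally require $x=x(\bar\theta)$, where $\bar\theta=\widetilde{\mathbb E}\theta(\zeta)\in[0,\eta]^k$. The resulting feasible polytope $F$ has at most
$$m_0+n^2JQs^2+(J+1)^\Delta Q^\Delta\le\frac m2+L^{C'}\sqrt m$$
inequalities, for a constant $C'$. This is at most $m$ if $m\ge L^{2C'+1}$.

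*The penalty for fractional digits.* Fix a point of $F$. Let $\xi_{ij}=\zeta_{ij}-\widetilde{\mathbb E}\zeta_{ij}$, and put
$$\operatorname{var}_{ij}=\widetilde{\mathbb E}\xi_{ij}^2,\qquad\Sigma=\sum_{i,j}B^{-2j}\operatorname{var}_{ij}.$$
For two independent copies $\gamma,\gamma'$ of the integer digit $\zeta_{ij}$ we have $\mathbb E|\gamma-\gamma'|\le\mathbb E(\gamma-\gamma')^2=2\operatorname{var}_{ij}$. Hence
$$\mathbb E|\xi_{ij}|\le2\operatorname{var}_{ij},\qquad1-\max_\gamma z_{ij}(\gamma)\le2\operatorname{var}_{ij}.\tag{12}$$
Any $p\le\Delta$ digits have a joint distribution. So for a product of $p$ centred digits, one of which is $\xi_{ij}$, the value of $\widetilde{\mathbb E}$ is at most $2Q^{p-1}\operatorname{var}_{ij}$ in absolute value.

We expand the monomials in $\theta-\bar\theta$ and apply this estimate to a factor with the smallest $j$. This gives
$$\widetilde{\mathbb E}\|\theta-\bar\theta\|^2\ge\Big(1-\frac{4Q}{B-1}\Big)\eta^2\Sigma=\frac12\eta^2\Sigma.$$
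For a monomial $\mathfrak m$ of degree $p$ in $\theta-\bar\theta$, with $2\le p\le\Delta$, it gives
$$|\widetilde{\mathbb E}\mathfrak m|\le2pQ^{p-1}\eta^p\sum_{i,j}B^{-j}(2B^{-j})^{p-1}\operatorname{var}_{ij}\le C\eta^p\Sigma.$$
Now expand $\psi$ at $\bar\theta$. The linear terms vanish under $\widetilde{\mathbb E}$. The quadratic coefficients differ from those of $\|\theta-\bar\theta\|^2$ by $O(\eta)$, and the remaining coefficients are bounded. Therefore
$$\widetilde{\mathbb E}\psi(\theta)-\psi(\bar\theta)\ge\Big(\frac12-C\eta\Big)\eta^2\Sigma\ge\frac14\varepsilon^{1-1/\Delta}\sum_{i,j}\operatorname{var}_{ij}.\tag{13}$$

*The numerators.* Put $\alpha=\varepsilon^{1-1/\Delta}/(16n^2)$ and define the affine functions
$$f_y=\widetilde{\mathbb E}\psi(\theta)+\alpha\Big(\Phi_y(w)-\frac12\Big)+\varepsilon.$$
Apply (7) to a string of most likely digits. By (12), we get $\Phi_y-\frac12\ge-4n^2\sum\operatorname{var}_{ij}$. Together with (11) and (13), this shows that $f_y+g\ge0$ on $F$.

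For each $(\zeta,e)$, consider the point of $F$ at which all local distributions are concentrated on $\zeta$ and $w=w(\zeta,e)$. There
$$f_y+g=\alpha M\big((\zeta,e),y\big)-\beta_\zeta,\qquad\beta_\zeta=\frac\alpha2-\varepsilon+(\varphi-\psi)(\theta(\zeta)).$$
Since $n\le L$, we have $\beta_\zeta\ge\alpha/2-2\varepsilon\ge\varepsilon\max_Xg$. Thus Lemma 2.5 applies.

By (10), $\log K\ge L/4$. The denominator in Lemma 3.1 is therefore at most $(\log K)^{5t}$. Since $(\log u)/u$ decreases for large $u$,
$$\frac{5t\log\log K}{\log K}\le\frac{20t\log L}L\le\frac{40}A=\frac\delta4.$$
Hence $R_g(m,\varepsilon)\ge\frac12K^{1-\delta/4}$. The theorem follows from (10) and $m_0>m/4$. $\square$

If $g$ is smooth near the polytope $X$, the maximal rank of its Hessian is attained at an interior point. So Propositions 2.4 and 5.1 and Theorem 5.2 prove (2).

**Remark** The threshold on $m$ cannot be lowered to $o(\log(1/\varepsilon))$. The concave function $f+g$ is non-negative on $F$ if and only if it is non-negative at the vertices of $F$. Hence $R_g(m,\varepsilon)\le R_g(m,0)\le2^m$.

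**Corollary 5.3** Under the hypothesis of Theorem 5.2 there is $c>0$ such that $R_g(m,0)\ge\exp(m^c)$ for all large $m$.

**Proof.** Apply Theorem 5.2 with $\delta=1/2$ and $\varepsilon=\exp(-m^{1/C})$. $\square$

## 6 A special case

Fix $k\ge1$, and let $X=[-1,1]^k$ and $g(x)=k+1-\|x\|^2$.

For $\lambda\ge0$, we have $f\in V_\lambda$ if and only if $f(v)-\lambda\sigma\ge0$ on the set $\{(v,\sigma):v\in F,\ \sigma\le g(x)\}$. By the Schur complement this set has a description of order $m+k+1$. Theorem 2.1 then gives an exact system of order at most $m+k+2$ for every feasible polytope.

For $\lambda<0$, however close to zero, Corollary 5.3 shows that exact systems need order $\exp(m^c)$ on some polytopes. This happens already for $g(x)=2-x^2$. With relative accuracy $\varepsilon$, the necessary order is given by (2). Here $f+g$ is a quadratic function with $k$ negative eigenvalues. Thus the exponent $k/2$ in the subdivision scheme of [17] cannot be improved by any semidefinite system that handles all linear terms at once.

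**Remark** The lower bounds of Theorems 4.2 and 5.2 also hold for convex envelopes. Let $\check g$ be the convex envelope of $g$ over the polytope $F$ constructed in the respective proof, and let $\psi$ be a convex function on $F$ with $\check g\le\psi\le(1+\varepsilon)\check g$. In the notation of Lemma 2.5, the epigraph of $\psi$ contains the points $(v_i,g(x_i)+\beta_i)$, and the functions $(v,\sigma)\mapsto f_y(v)+\sigma$ are non-negative on it. By Theorem 2.1, every description of this epigraph has order at least $\frac12\operatorname{rk}_{\rm psd}M$.

## 7 Conclusions

At a negative level, keeping a well-chosen subfamily of the dual systems of [1] is nearly optimal among semidefinite systems, in the worst case over feasible polytopes. For an arbitrary continuous positive concave denominator this holds once $m\ge N_g(\varepsilon)$, with the losses in size and accuracy stated in (1). For a smooth non-affine denominator on a polytope it holds already for polylogarithmic $m$, with the loss in the exponent stated in (2). The bounds concern the order of a single system valid for all affine numerators, and not the running time of arbitrary algorithms. We do not know whether the factor $d^4\log^{14}m$ in (1) can be removed.
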